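# Policy Evaluation from Known Policies Needs Only Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among policies trained offline requires estimating their values without running them. One practical remedy is to tune the estimator on other policies whose values are known. We prove that such tuning can transfer to new policies under the standard coverage condition of batch reinforcement learning alone, with no class of value functions, models or policies.

Consider a problem with $S$ states, $A$ actions, horizon $H$ and concentrability coefficient $C$. After seeing one return from each of $O(C^2H^{3+\log_2 C}\log(SAHC)/\epsilon^4)$ policies, a parameter-free estimator predicts the value of a new policy from the same source with root mean squared error $\epsilon$. For fixed $C$, this is polynomial in the horizon and logarithmic in the number of states. Exploratory data alone would need exponentially many trajectories, even when $C=16$. The proof rests on a structural theorem: the map from policies to values is exactly an average of small arithmetic formulas.

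We also show that the dependence on $S$ and $\epsilon$ is optimal, and that covering only the candidate policies leaves the problem exponentially hard. Under the stronger pushforward condition, a batch of exploratory states gives a fully polynomial bound that does not depend on $S$.

## 1 Introduction

Sequential decision making is hardest to automate where trial and error is expensive. Batch reinforcement learning (RL) and imitation learning address this by training on logged data. However, training produces many policies, and one of them must then be chosen without running any.

Smith et al. (2023) observe that this step usually breaks the rules of the batch setting, because hyperparameters are tuned on the true environment. They propose to tune an offline policy evaluation (OPE) method on *known policies*, whose values have already been measured, and then to trust it on new ones. They note that this carries no general guarantee, and that it still needs true rewards on the logged transitions.

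There is good reason to doubt that a guarantee exists. In large state spaces, OPE is intractable even with good coverage and a function class containing the true value function (Foster et al., 2022; Jia et al., 2024). Known policies appear to offer little help. Each supplies one number, and a new policy may disagree with each of them in half of all states.

We show that coverage restricts how the values of different policies can vary together. The restriction is strong enough for those values to be learned.

**Contributions.** Our first result is structural. In a well-covered problem, the value of every policy is the expectation of one random formula, which inspects the policy at few states and has small variance (Theorem 1).

From this we derive an estimator that is tuned only on the scores of known policies (Theorem 2). It needs no reward function, no function class and no knowledge of $C$. It also works when the policies are chosen adaptively.

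We then separate three standard notions of coverage by the number of known policies needed for a small constant error.

| Coverage | Known policies needed | Result |
|---|---|---|
| Candidate policies only | $2^{\Omega(\sqrt H)}$, even with $C,A,\log S=O(H)$ | Theorem 5 |
| All policies | $O(C^2H^{3+\log_2C}\log(SAHC))$ and $\Omega(\log S)$ | Theorems 2, 4 |
| Pushforward, with a batch | $O(AC^2H^3)$ | Theorem 3 |

Both lower bounds hold even when exponentially many exploratory trajectories are available. All of our results are statistical, and we do not claim computational efficiency.

## 2 Preliminaries

**Markov Decision Processes.** An MDP has finite state and action sets of sizes $S$ and $A$, horizon $H$, initial distribution $P_0$, transition kernels $P_h(\cdot\mid s,a)$ and rewards $r_h(s,a)\in[0,1]$. A policy $\pi=(\pi_h(a\mid s))_{h\le H}$ may be randomised and time-dependent. We write $z=(s,a)$, and let $\rho^\pi_h(z)$ be the probability of $z$ at step $h$. The value of $\pi$ is its average per-step reward,
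$$J(\pi)=\frac1H\sum_{h=1}^H\sum_z\rho_h^\pi(z)\,r_h(z).$$
In a time-homogeneous MDP, if a stationary policy has mixing time $t$, then $J(\pi)$ is within $2t/H$ of its long-run average reward (Ciosek, 2022, Lemma 3). Logarithms are natural unless a base is shown.

**Coverage.** Fix an exploratory policy $\pi_X$. Write $\rho_h=\rho_h^{\pi_X}$, and $\rho_h(s)$ for its state marginal. Mixtures of policies are included, since a mixture has the same per-step distributions as some single policy. For an integer $C\ge1$ we distinguish three conditions.

- *Candidate coverage:* $\rho_h^\pi\le C\rho_h$ for all $h$ and all policies that we are asked to evaluate.
- *All-policy coverage*, or concentrability: $\rho_h^\pi\le C\rho_h$ for all $h$ and all policies.
- *Pushforward coverage:* $P_h(s'\mid z)\le C\rho_{h+1}(s')$ for all $h,z,s'$.

Smith et al. (2023) assume that every pair has stationary probability at least $p_{\min}$. From a stationary start, this gives all-policy coverage with $C=\lceil1/p_{\min}\rceil\ge SA$. In general, $C$ can stay constant as $S$ grows.

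Our main bound also allows coverage to fail. Call $z$ *$C$-covered* at step $h$ if $\max_\pi\rho_h^\pi(z)\le C\rho_h(z)$. Let $\eta_C(\pi)$ be the probability that an episode of $\pi$ contains a pair that is not $C$-covered. All-policy coverage gives $\eta_C\equiv0$.

**Known Policies.** We observe policies $\pi_1,\dots,\pi_T$ with scores $Y_t\in[0,1]$. Given the past and $\pi_t$, the score $Y_t$ has mean $J(\pi_t)$. It may be the exact value, or the average reward of a single episode.

In the *sequential* setting, $\pi_t$ may depend arbitrarily on the past. In the *batch* setting, the pairs $(\pi_t,Y_t)$ are i.i.d., with $\pi_t$ drawn from an arbitrary distribution $\mathcal D$. For example, $\mathcal D$ may describe a training pipeline with random hyperparameters. The *risk* of an estimator $\hat J$ is $\mathbb E(\hat J(\pi)-J(\pi))^2$, for a fresh $\pi\sim\mathcal D$ that is never run.

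## 3 Policy Evaluation by Known Policies

Our estimator, Policy Evaluation by Known Policies (PEKP), is built from *probe formulas*. Fix $C$, and set $n=4C$ and $Q=(n+1)H$. For $0\le i<j\le H$, we define $(i,j)$-formulas recursively.

- If $j=i+1$, an $(i,j)$-formula is a *probe* $\pi\mapsto\pi_j(a\mid s)$, for some pair $(s,a)$.
- Otherwise, let $l=\lfloor(i+j)/2\rfloor$. An $(i,j)$-formula is
$$\theta\sum_{u=1}^n\psi_u\psi_u',$$
where each $\psi_u$ is an $(i,l)$-formula, each $\psi'_u$ is an $(l,j)$-formula, and $\theta\in\{1/Q,2/Q,\dots,1\}$.

A formula contains at most
$$D_C=(8C)^{\lceil\log_2H\rceil}\le8C\,H^{3+\log_2C}$$
probes, and fewer coefficients than probes. Let $\mathcal F_C$ consist of the zero function and all functions $2C\psi$, where $\psi$ is a $(0,h)$-formula for some $h\le H$. This finite set does not depend on the transitions or rewards.

A *configuration* is a choice of integers $C,k\ge1$ and of $\phi_1,\dots,\phi_k\in\mathcal F_C$. Its prediction and initial weight are
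$$g(\pi)=\min\Big\{1,\frac1k\sum_{u=1}^k\phi_u(\pi)\Big\},\qquad w_1(g)=\frac{2^{-k}\,|\mathcal F_C|^{-k}}{C(C+1)}.$$
These weights sum to one. Configurations play the role of OPE hyperparameters, and Algorithm 1 tunes them on the known policies.

> **Algorithm 1: Policy Evaluation by Known Policies**
>
> **Input:** scored policies $(\pi_1,Y_1),\dots,(\pi_T,Y_T)$.
>
> 1. For $t=1,\dots,T$, set
> $$\hat J_t=\frac{\sum_gw_t(g)\,g}{\sum_gw_t(g)},\qquad w_{t+1}(g)=w_t(g)\,e^{-(g(\pi_t)-Y_t)^2/2}.$$
> 2. Return $\bar J=\frac1T\sum_t\hat J_t$.

## 4 Prior Work

**Offline Policy Evaluation.** Guarantees in large state spaces usually pair coverage with assumptions on a function class (Munos, 2003; Chen & Jiang, 2019). Realisability is enough under pushforward coverage (Xie & Jiang, 2021). It is not enough under feature coverage (Wang et al., 2021) or concentrability (Foster et al., 2022), and hardness persists with whole trajectories (Jia et al., 2024). Without a function class, importance sampling and trajectory trees cost $A^H$ (Kearns et al., 1999). For policy search in low-rank MDPs, Sekhari et al. (2021) obtain a horizon exponent linear in the rank. Our task is different, since we predict values on average over a source of policies.

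**Model Selection.** Paine et al. (2020) select hyperparameters by OPE. Van der Laan et al. (2026) select among fitted value functions or occupancy ratios, with guarantees relative to the best candidate. We do not assume that any supplied candidate is accurate.

**Learning from Known Policies.** Besides Smith et al. (2023), Konyushkova et al. (2021) and Jin et al. (2022) use the measured values of some policies to rank others. Harb et al. (2020) and Faccio et al. (2022) predict a policy's value from its actions at learned probing states, and the idea of probing is theirs. We know of no earlier bound, under coverage alone, on the number of probes or known policies required.

**Coverability.** Xie et al. (2023) show that the mere existence of a covering distribution helps online RL, given suitable function approximation. We show that it also limits the complexity of $J$. Corollary 1 uses a covering policy of the kind studied by Amortila et al. (2024).

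**Techniques.** Recursion on the midpoint of a path goes back to Savitch (1970), and a related device appears in divide-and-conquer Monte Carlo (Lindsten et al., 2017). Our contribution is a law for the midpoints that controls the variance for every policy at once. The following tools are borrowed:

- Maurey's sampling argument (see Barron, 1993) and exponential weights (Cesa-Bianchi & Lugosi, 2006), in Theorem 2.
- The random mesh of Rust (1997) and Broadie & Glasserman (2004), in Theorem 3.
- Randomised products of permutations (Kilian, 1988) and the form of the lower bound for convex aggregation (Tsybakov, 2003), in Theorem 4.
- The random self-reduction of polynomials (Beaver & Feigenbaum, 1990), in Theorem 5.

## 5 Theory of PEKP

All proofs are in Appendix A.

### 5.1 Theory of Probe Formulas

Fix an MDP, an exploratory policy and $C$. Add a step $0$ with a single element $o$, where $\rho_0(o)=1$ and $P_0(\cdot\mid o)=P_0$. For $z'=(s',a')$, define matrices
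$$K^\pi_{i,i+1}(z,z')=P_i(s'\mid z)\,\pi_{i+1}(a'\mid s')\,\mathbf 1\{z'\text{ is $C$-covered at step }i+1\},$$
$$K^\pi_{ij}=K^\pi_{i,i+1}\cdots K^\pi_{j-1,j},\qquad R_{ij}(z,z')=\max_\pi K_{ij}^\pi(z,z').$$
Distributions are row vectors, and inequalities are entrywise.

Coverage concerns one time step at a time. Because a single policy is optimal from every starting point, it also controls pairs of time steps.

**Lemma 1.** *For all $i<j$, we have $\rho_iR_{ij}\le C\rho_j$.*

Applying this at every step would cost $C^H$. Instead, we split intervals in half and sample $n=4C$ midpoints at each split. To choose the sampling law, set $Z_{i,i+1}=R_{i,i+1}$ and
$$Z_{ij}=R_{ij}+\frac1nZ_{il}Z_{lj},\qquad l=\lfloor(i+j)/2\rfloor,\quad j-i\ge2. \tag{1}$$
The first term bounds the quantity being estimated. The second pays for the variance of the sampled midpoints. Their sum does not grow with the length of the interval.

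**Lemma 2.** *For all $i<j$, we have $\rho_iZ_{ij}\le2C\rho_j$.*

After normalisation by $Z$, each transition probability has an unbiased estimator whose variance is at most that of a Bernoulli variable with the same mean.

**Lemma 3.** *Suppose $Z_{ij}(z,z')>0$. There is a random $(i,j)$-formula $\psi$, with real coefficients in $[1/(n+1),1]$ in place of grid values, such that for every policy $\pi$,*
$$\mathbb E\,\psi(\pi)^2\le\mathbb E\,\psi(\pi)=\frac{K^\pi_{ij}(z,z')}{Z_{ij}(z,z')}.$$

Sampling an endpoint and rounding the coefficients gives the structural result.

**Theorem 1.** *For every MDP, exploratory policy and integer $C\ge1$, there is a random element $\phi$ of $\mathcal F_C$ such that, for every policy $\pi$,*
$$J(\pi)-\eta_C(\pi)\le\mathbb E\,\phi(\pi)\le J(\pi),\qquad\mathbb E\,\phi(\pi)^2\le3C.$$
*In particular, $J=\mathbb E\,\phi$ under all-policy coverage.*

The number of probes in $\phi$ does not depend on $S$. Under all-policy coverage, a median of means therefore evaluates any given $M$ policies to accuracy $\epsilon$ from a common set of $O(CD_C\epsilon^{-2}\log 2M)$ probes.

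### 5.2 Bounding the Error Between Prediction and Value

The law of $\phi$ depends on the unknown MDP, so we cannot sample from it. The known policies let us compete with such a sample anyway, through the following standard bound.

**Lemma 4.** *Run Algorithm 1 on any countable family of $[0,1]$-valued functions whose initial weights sum to one. If $g$ is a random member of the family, independent of the scored policies, then*
$$\mathbb E\sum_{t=1}^T\big(\hat J_t(\pi_t)-J(\pi_t)\big)^2\le\mathbb E\sum_{t=1}^T\big(g(\pi_t)-J(\pi_t)\big)^2+2\,\mathbb E\log\frac1{w_1(g)}.$$

The random formula exists only in the analysis, so adaptively chosen policies cannot overfit it. This is why no policy class appears in our main result.

**Theorem 2.** *Let $d_C=5D_C\log(5SAHC)$. For every MDP, exploratory policy and integer $C\ge1$, Algorithm 1 satisfies, in the sequential setting,*
$$\mathbb E\sum_{t=1}^T\big(\hat J_t(\pi_t)-J(\pi_t)\big)^2\le7\sqrt{Cd_CT}+\mathbb E\sum_{t=1}^T\eta_C(\pi_t)^2.$$
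*In the batch setting, the risk of $\bar J$ is at most $7\sqrt{Cd_C/T}+\mathbb E_{\pi\sim\mathcal D}\,\eta_C(\pi)^2$. Under all-policy coverage, risk $\epsilon^2$ is therefore attained with*
$$T=O\left(\frac{C^2H^{3+\log_2C}\log(5SAHC)}{\epsilon^4}\right)$$
*known policies.*

This gives a guarantee for hyperparameter selection. Draw $M$ fresh candidates from $\mathcal D$ and choose the one that maximises $\bar J$. Its loss against the best candidate is at most the sum of two prediction errors. By Cauchy–Schwarz, risk $\epsilon^2$ gives expected loss at most $\epsilon\sqrt{2M}$.

Algorithm 1 never uses $\pi_X$, so it is enough that a good exploratory policy exists. Define the coverability $C_{\rm cov}=\max_h\sum_z\max_\pi\rho_h^\pi(z)$. This is at most the all-policy coefficient of any data distribution, including distributions that no policy generates.

**Corollary 1.** *Let $0<\epsilon<1$ and $C=\lceil HC_{\rm cov}/\epsilon\rceil$. The risk of $\bar J$ is at most $\epsilon^2+7\sqrt{Cd_C/T}$.*

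### 5.3 Making Use of the Batch

The factor $\log S$ is the cost of naming the probes. Under pushforward coverage they can be taken from the exploratory data, and only the weights connecting them need tuning.

**Theorem 3.** *Assume pushforward coverage with a known constant $C$, and let $d'=3AC^2H^3$. In the batch setting, suppose we also have $CH^2\lceil\sqrt{T/d'}\rceil$ exploratory trajectories, independent of the scored policies and of the candidate. Then Algorithm 1, run on a finite family built from the states in these trajectories, has risk at most $7\sqrt{d'/T}$.*

This estimator uses no rewards from the batch.

## 6 Limits of Evaluation

We now allow any estimator, and give it $N$ complete exploratory trajectories with their rewards. In both results, $\pi_X$ chooses actions uniformly and $\mathcal D$ is a known distribution over deterministic policies.

**Theorem 4.** *Let $L,m\ge1$ and $T\ge0$. There is a family of MDPs with $A=4$, $H=2(L+1)$, $\log S=O(m+H+\log(T+1))$ and all-policy coverage with $C=16$, together with a distribution $\mathcal D$, for which the following holds. Any estimator given $N\le3^{L-1}/8$ trajectories and $T$ known policies, each scored by one episode, has risk at least*
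$$\frac1{400}\min\left\{1,\sqrt{m/T}\right\}$$
*on some member of the family. The minimum is read as $1$ when $T=0$.*

Taking $T=0$ shows that exploratory data alone suffers an exponential dependence on the horizon. Taking $m\ge H+\log(T+1)$ shows that the rate $\sqrt{\log S/T}$ of Theorem 2 is optimal, up to a factor polynomial in $H$. When $T\le m/8$, the scores in the construction are exact values. Hence no fixed number of known policies from $\mathcal D$ is enough in general.

It is common to assume coverage only of the policies being evaluated. For our problem, that makes an exponential difference.

**Theorem 5.** *Let $k\ge2$, and let $q$ be a prime with $k+2\le q\le2k+2$. There is a family of MDPs with $A=q$, $S=q^{k+1}+2$ and $H=2(k^2+1)$, together with a distribution $\mathcal D$, satisfying candidate coverage with $C=2q^2$, for which the following holds. If*
$$N+T\le\frac{2^k}{4(k+1)\log q},$$
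*then any estimator has risk at least $1/128$ on some member of the family, even when the scores are exact.*

## 7 Conclusions

We have shown that a suitable evaluator, tuned on known policies, transfers to new ones under coverage alone. The reason is that coverage forces the values of all policies to be averages of small formulas.

Two questions remain open. Our bound under all-policy coverage is polynomial for fixed $C$, but only quasi-polynomial jointly in $C$ and $H$, and we do not know whether a polynomial bound holds. We also do not know when the estimator can be computed efficiently.

## A Proofs

### A.1 Theory of Probe Formulas

#### A.1.1 Proof of Lemma 1

Fix $z'$. If it is not $C$-covered at step $j$, then $R_{ij}(\cdot,z')=0$ and there is nothing to prove.

Otherwise, consider the task of reaching $z'$ at step $j$. Backward induction gives one policy $\pi^*$ that maximises the probability of doing so from every pair at step $i$. From $z$, this probability is at least $R_{ij}(z,z')$.

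Let $\pi'$ follow $\pi_X$ through step $i$ and $\pi^*$ afterwards. Then
$$\sum_z\rho_i(z)R_{ij}(z,z')\le\rho_j^{\pi'}(z')\le C\rho_j(z').\qquad\square$$

#### A.1.2 Proof of Lemma 2

We use induction on $j-i$. The case $j-i=1$ is Lemma 1. Otherwise, (1) and two applications of the induction hypothesis give
$$\rho_iZ_{ij}\le C\rho_j+\frac{2C}{n}\rho_lZ_{lj}\le\Big(C+\frac{4C^2}{4C}\Big)\rho_j=2C\rho_j.\qquad\square$$

#### A.1.3 Proof of Lemma 3

We again use induction on $j-i$. If $j=i+1$ and $z'=(s',a')$, then $Z_{ij}(z,z')=P_i(s'\mid z)$. Take $\psi(\pi)=\pi_j(a'\mid s')$. This equals the required ratio, and $\psi^2\le\psi$.

Now let $j-i\ge2$, with midpoint $l$. Write $K,R,Z,B$ for the $(z,z')$ entries of $K^\pi_{ij}$, $R_{ij}$, $Z_{ij}$ and $Z_{il}Z_{lj}$. Of these, only $K$ depends on $\pi$. Since $R_{ij}\le R_{il}R_{lj}\le Z_{il}Z_{lj}$, we have $R\le B$. As $Z=R+B/n>0$, it follows that $B>0$ and
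$$\theta:=\frac{B}{nZ}\in\Big[\frac1{n+1},1\Big].$$

Draw a midpoint $y$ with probability $Z_{il}(z,y)Z_{lj}(y,z')/B$. Given $y$, draw independent formulas for $(z,y)$ and $(y,z')$ by induction, and let $\xi$ be their product. Nothing in this construction depends on $\pi$.

Each matrix $K^\pi$ vanishes wherever the corresponding matrix $Z$ does. Hence
$$\mathbb E\,\xi(\pi)=\frac1B\sum_yK^\pi_{il}(z,y)K^\pi_{lj}(y,z')=\frac KB.$$
Conditional independence and the induction hypothesis give $\mathbb E[\xi^2\mid y]\le\mathbb E[\xi\mid y]$, so $\mathbb E\,\xi(\pi)^2\le K/B$.

Let $\psi=\theta(\xi_1+\dots+\xi_n)$, using independent copies of $\xi$. Its mean at $\pi$ is $p:=n\theta K/B=K/Z$. Its second moment satisfies
$$\mathbb E\,\psi(\pi)^2\le p^2+n\theta^2\frac KB=p(p+\theta)=p\,\frac{K+B/n}{R+B/n}\le p.\qquad\square$$

#### A.1.4 Proof of Theorem 1

*Rounding.* Take a $(0,h)$-formula $\psi$ from Lemma 3. Round each coefficient $\theta$ independently, and without bias, to a neighbouring multiple $\tilde\theta$ of $1/Q$. Call the result $\tilde\psi$. Since $H/Q\le\theta\le1$, the rounded coefficient lies on the permitted grid, and
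$$\mathbb E[\tilde\theta^2\mid\theta]\le\theta^2+\frac1{4Q^2}\le\theta^2\Big(1+\frac1{4H^2}\Big).$$
When the formula is expanded, every term is nonnegative and contains $h-1$ distinct coefficients. Two terms therefore share at most $h-1$ coefficients. Conditionally on the unrounded formula, we obtain
$$\mathbb E\,\tilde\psi(\pi)=\psi(\pi),\qquad\mathbb E\,\tilde\psi(\pi)^2\le e^{1/4}\psi(\pi)^2\le\tfrac32\psi(\pi)^2.$$

*The endpoint.* Draw $h$ uniformly from $\{1,\dots,H\}$, and then $z\sim\rho_h$. By Lemma 2,
$$\alpha:=\frac{r_h(z)Z_{0h}(o,z)}{2C\rho_h(z)}\in[0,1].$$
With probability $\alpha$, let $\phi=2C\tilde\psi$, where $\psi$ is the formula for $(o,z)$. Otherwise let $\phi=0$.

If $\rho_h(z)=0$ or $Z_{0h}(o,z)=0$, then $K^\pi_{0h}(o,z)=0$. Therefore
$$\mathbb E\,\phi(\pi)=\frac1H\sum_h\sum_zr_h(z)K^\pi_{0h}(o,z).$$
This is the value of $\pi$ when rewards are discarded from the first uncovered pair onwards. It thus lies in $[J(\pi)-\eta_C(\pi),J(\pi)]$.

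Finally, Lemma 3 and the rounding bound give
$$\mathbb E\,\phi(\pi)^2\le\tfrac32\cdot2C\cdot\mathbb E\,\phi(\pi)\le3C.\qquad\square$$

### A.2 Bounding the Error Between Prediction and Value

#### A.2.1 Proof of Lemma 4

For $y\in[0,1]$, the function $x\mapsto e^{-(x-y)^2/2}$ is concave on $[0,1]$. With $W_t=\sum_gw_t(g)$, Jensen's inequality gives
$$W_{t+1}\le W_t\,e^{-(\hat J_t(\pi_t)-Y_t)^2/2}.$$
Since $W_1=1$ and $W_{T+1}\ge w_{T+1}(g)$, every $g$ satisfies
$$\sum_t(\hat J_t(\pi_t)-Y_t)^2\le\sum_t(g(\pi_t)-Y_t)^2+2\log\frac1{w_1(g)}.$$

Now let $g$ be random and independent of the scored policies. For any bounded $F$ determined by $g$, the past and $\pi_t$,
$$\mathbb E(F-Y_t)^2=\mathbb E(F-J(\pi_t))^2+\mathbb E(Y_t-J(\pi_t))^2.$$
Apply this to both sides and cancel the last term. $\square$

#### A.2.2 Proof of Theorem 2

Let $\Lambda=\log(5SAHC)$. Counting probes and coefficients gives $|\mathcal F_C|\le1+H(SAQ)^{D_C}$. Since $Q\le5CH$, we have $\log|\mathcal F_C|\le2D_C\Lambda$. A configuration with parameters $C,k$ therefore satisfies
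$$\log\frac1{w_1(g)}\le2\Lambda+k\log2+2kD_C\Lambda\le kd_C.$$

Form $g$ from $k$ independent copies of the formula in Theorem 1, drawn independently of the scored policies. Clipping at $1$ cannot increase the error. For every fixed $\pi$, the bias-variance decomposition gives
$$\mathbb E(g(\pi)-J(\pi))^2\le\frac{3C}k+\eta_C(\pi)^2.$$
By independence, this also holds at $\pi=\pi_t$, conditionally on the scored policies. Lemma 4 then bounds the total expected error by
$$\frac{3CT}k+2kd_C+\mathbb E\sum_t\eta_C(\pi_t)^2.$$

Take $k=\lceil\sqrt{CT/d_C}\rceil$. The first two terms sum to at most $5\sqrt{Cd_CT}+2d_C$, which is at most $7\sqrt{Cd_CT}$ if $d_C\le T$. If $d_C>T$, the trivial bound $T$ on the total error is enough.

In the batch setting, $\pi_t$ is independent of $\hat J_t$, so the $t$-th expected error is the risk of $\hat J_t$. By convexity, the risk of $\bar J$ is at most the average of these risks. $\square$

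#### A.2.3 Proof of Corollary 1

Let $m_h(z)=\max_\pi\rho_h^\pi(z)$, and ignore pairs with $m_h(z)=0$. The sequences $(\rho_h^\pi)_{h\le H}$ form a compact convex set, which contains a point that is positive on all remaining pairs. Choose $\pi_X$ to maximise $\sum_{h,z}m_h(z)\log\rho_h(z)$.

First-order optimality gives, for every $\pi$,
$$\sum_{h,z}\rho_h^\pi(z)\frac{m_h(z)}{\rho_h(z)}\le\sum_{h,z}m_h(z)\le HC_{\rm cov}.$$
An uncovered pair has $m_h(z)/\rho_h(z)>C$. A union bound thus gives $\eta_C(\pi)\le HC_{\rm cov}/C\le\epsilon$, and Theorem 2 applies. $\square$

### A.3 Making Use of the Batch

#### A.3.1 Proof of Theorem 3

Put $b=CH$ and $k=\lceil\sqrt{T/d'}\rceil$. A *mesh* consists of independent states $s_l^i\sim\rho_l$, for $l\le H$ and $i\le b$. Taking one state from each trajectory gives $k$ independent meshes.

*The family.* On one mesh, choose a step $h$, weights $\omega_l(i,a,i')\in\{0,C\}$ and terminal values $v(i,a)\in\{0,1\}$. The weight $\omega_1$ depends only on its last argument. For a path $\mathbf i=(i_1,\dots,i_h)$, set
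$$V_{\mathbf i}(\pi)=\sum_{a_1,\dots,a_h}v(i_h,a_h)\prod_{l=1}^h\omega_l(i_{l-1},a_{l-1},i_l)\,\pi_l(a_l\mid s_l^{i_l}),\qquad\phi=b^{-h}\sum_{\mathbf i}V_{\mathbf i}.$$
Besides $h$, there are at most $2AHb^2$ binary parameters. Each mesh therefore supports at most $e^{d'}$ such functions.

*An unbiased member.* For the analysis, choose $h$ uniformly. Given the mesh, draw the parameters independently, with means
$$\mathbb E\,\omega_l(i,a,i')=\frac{P_{l-1}(s_l^{i'}\mid s_{l-1}^i,a)}{\rho_l(s_l^{i'})},\qquad\mathbb E\,\omega_1=1,\qquad\mathbb E\,v(i,a)=r_h(s_h^i,a).$$
Pushforward coverage makes this possible. Averaging also over the mesh gives $\mathbb E[V_{\mathbf i}(\pi)\mid h]=\sum_z\rho_h^\pi(z)r_h(z)\le1$. Hence $\mathbb E\,\phi=J$.

*The second moment.* Fix $h$ and two paths $\mathbf i,\mathbf i'$, and let $U=\{l:i_l=i'_l\}$. In $V_{\mathbf i'}$, bound the terminal value by $1$ and each weight $\omega_l$ with $l\in U$ by $C$. Its remaining weights do not occur in $V_{\mathbf i}$, so they can be replaced by their conditional means.

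Now work backwards from $l=h$. Summing over the action at step $l$ in $V_{\mathbf i'}$ gives $1$. If $l\notin U$, the state $s_l^{i'_l}$ is independent of $V_{\mathbf i}$, and averaging its likelihood ratio also gives $1$. Hence
$$\mathbb E[V_{\mathbf i}V_{\mathbf i'}\mid h]\le C^{|U|}\,\mathbb E[V_{\mathbf i}\mid h]\le C^{|U|}.$$
Two uniform paths agree at each step independently with probability $1/b$. Therefore $\mathbb E\,\phi(\pi)^2\le(1+C/b)^H\le e$.

*Tuning.* Run Algorithm 1, with uniform initial weights, on the clipped averages of one function from each mesh. Apply Lemma 4 conditionally on the meshes, and then average over them. The policies are independent of the meshes, so the total expected error is at most $eT/k+2kd'$. This is at most $7\sqrt{d'T}$ when $d'\le T$, and the trivial bound $T$ covers the other case. The batch argument in Theorem 2 completes the proof. $\square$

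### A.4 Limits of Evaluation

Both constructions spend the first half of the episode computing a binary *outcome*, with zero reward. They then enter one of two absorbing states and receive the outcome as reward at each remaining step. Thus $J(\pi)=\frac12\Pr_\pi(\text{outcome}=1)$.

We bound the risk under a prior on the MDP, for which the posterior mean is the optimal estimator. We use the following standard fact, where $I$ denotes mutual information.

**Lemma 5.** *Let $y$ consist of $M$ independent fair signs, and suppose $I(y;X)\le M/4$. Then $\frac1M\sum_i\mathbb E\operatorname{Var}(y_i\mid X)\ge\frac12$.*

*Proof.* Independence gives $\sum_iI(y_i;X)\le I(y;X)$. Pinsker's inequality gives $\mathbb E\big[\mathbb E[y_i\mid X]^2\big]\le2I(y_i;X)$. The claim follows from $\operatorname{Var}(y_i\mid X)=1-\mathbb E[y_i\mid X]^2$. $\square$

#### A.4.1 Proof of Theorem 4

*The prior.* Let $k$ be the smallest power of two that is at least $\max\{1,\sqrt{8T/m}\}$, and let $W$ be a $k\times k$ Hadamard matrix. Write $[a]=\{1,\dots,a\}$, and fix $\chi:[4]\to\{\pm1\}$ with sum zero.

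Draw independent fair signs $y_j(v)$, for $j\in[m]$ and $v\in[k]$. A *context* is a pair $c=(u,v)\in[9^L]\times[k]$. Independently for each $c$ and $j$, draw uniform permutations $\sigma_1^{c,j},\dots,\sigma_L^{c,j}$ of $[4]$, conditioned on
$$\chi\big(\sigma_L^{c,j}\circ\dots\circ\sigma_1^{c,j}(1)\big)=y_j(v). \tag{2}$$

*The MDP.* An episode draws a uniform context, which stays fixed, and starts at position $x_1=1$. At step $h\le L$, the state is
$$\big(c,\ x_h,\ (\sigma_h^{c,j}(x_h))_{j\in[m]}\big).$$
The action, an element of $[4]$, becomes the next position. At step $L+1$, the state shows only $c$ and $x_{L+1}$, and action $a$ gives outcome $\mathbf 1\{\chi(a)=\chi(x_{L+1})\}$. The bound on $\log S$ follows.

In the first half, a reachable state is determined by its context and position. The uniform policy gives each reachable pair with context $c$ probability at least $\Pr(c)/16$, and no policy gives it more than $\Pr(c)$. In the second half, the uniform policy gives each reachable pair probability $1/8$. All-policy coverage therefore holds with $C=16$.

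*The policies.* For $(j,i)\in[m]\times[k]$, policy $\pi^{j,i}$ plays the $j$-th displayed entry during the first $L$ steps. It then plays an action $a$ with $\chi(a)=W_{iv}$. This definition does not depend on the MDP. By (2),
$$J(\pi^{j,i})=\frac{1+\hat y_j(i)}4,\qquad\hat y_j(i):=\frac1k\sum_vW_{iv}\,y_j(v). \tag{3}$$
Let $\mathcal D$ be uniform on these policies.

*Information in the trajectories.* With probability at least $1-N^2/(2\cdot9^L)\ge1/2$, the $N$ contexts are distinct. Condition on such contexts and on all exploratory actions. These are independent of $y$, and they determine the positions and rewards.

Fix one trajectory and one index $j$, and write $g_h=\sigma_h^{c,j}(x_h)$. Without the conditioning (2), the entries $g_1,\dots,g_L$ are independent and uniform, and the left side of (2) is a fair sign. Let $\beta$ be the conditional mean of that sign given the entries. Imposing (2) multiplies the law of the entries by $1+y_j(v)\beta$. The resulting Kullback–Leibler divergence from the uniform law is at most $\mathbb E\beta^2$, computed without conditioning.

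To evaluate this, let $p_h$ be the law of $\sigma_{h-1}^{c,j}\circ\dots\circ\sigma_1^{c,j}(1)$ given $g_1,\dots,g_{h-1}$. Put $e_h=p_h(x_h)-\frac14$, so that $e_1=\frac34$. Given $g_h$, the other three positions are mapped uniformly to the other three values. Hence
$$p_{h+1}(x)-\tfrac14=\begin{cases}e_h,&x=g_h,\\-e_h/3,&x\ne g_h.\end{cases}$$
It follows that
$$\mathbb Ee_{h+1}^2=\Big(\frac14+\frac34\cdot\frac19\Big)\mathbb Ee_h^2=\frac13\,\mathbb Ee_h^2,\qquad\beta=\frac43\,e_L\,\chi(g_L).$$
Thus $\mathbb E\beta^2=3^{1-L}$.

*Information in the scores.* Given $y$, the outcome of $\pi^{j,i}$ is a Bernoulli variable with mean $(1+\hat y_j(i))/2$, independent of the permutations. Its divergence from a fair coin is at most $\hat y_j(i)^2$, which has mean $1/k$.

*Conclusion.* Given $y$ and the identities of the known policies, all of the observations above are independent. Mutual information is at most the expected divergence from any fixed law. Therefore
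$$I(y;\text{data})\le Nm\,3^{1-L}+\frac Tk\le\frac m8+\frac{mk}8\le\frac{mk}4.$$
By (3) and the orthogonality of $W$, the risk of the posterior mean is $1/(16k)$ times the average posterior variance of the signs. Lemma 5 bounds this below by $1/(32k)$. Allowing for repeated contexts leaves $1/(64k)$. The theorem follows because $k\le\max\{1,\sqrt{32T/m}\}$. $\square$

#### A.4.2 Proof of Theorem 5

*The prior.* Draw independent fair bits $x_i$, for $i\in\{0,1\}^k$. Let $f:\mathbb F_q^k\to\mathbb F_q$ be the multilinear polynomial with $f(i)=x_i$. It has degree at most $k$. Since $q\ge k+2$, interpolation gives constants $c_1,\dots,c_{k+1}$ such that
$$f(i)=\sum_{\lambda=1}^{k+1}c_\lambda f(i+\lambda v)\qquad\text{for all }i,v\in\mathbb F_q^k. \tag{4}$$

*The MDP.* A state is $(p,w)\in\mathbb F_q^k\times\mathbb F_q$. Initially $p$ is uniform. Independently, a fair coin decides whether $w$ starts at zero or is drawn uniformly.

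There are $k$ phases of $k$ steps. In the first transition of phase $\lambda$, the environment adds $c_\lambda f(p)$ to $w$, using the value of $p$ before it changes. At step $l$ of each phase, the action overwrites the coordinate $p_l$. One final step gives the outcome $\mathbf 1\{w+c_{k+1}f(p)=1\}$.

*The policies.* For $i\in\{0,1\}^k$, policy $\pi^i$ plays
$$i_l+\frac{\lambda+1}{\lambda}(p_l-i_l)$$
at step $l$ of phase $\lambda$, and a fixed action afterwards. Let $\mathcal D$ be uniform on these policies.

If the initial point is $i+v$, then phase $\lambda$ starts at $i+\lambda v$, and the final point is $i+(k+1)v$. By (4),
$$J(\pi^i)=\frac{x_i}4+\frac1{4q}. \tag{5}$$

*Coverage.* Each step of $\pi^i$ applies a bijection to $p$, so $p$ stays uniform. In the first half, every pair thus has probability at most $q^{-k}$.

Under the uniform policy, $p$ also stays uniform. If $w$ starts uniform, it remains uniform and independent of $p$. Every pair in the first half therefore has probability at least $\frac12q^{-k-2}$, and every pair in the second half has probability at least $\frac12q^{-2}$. Candidate coverage holds with $C=2q^2$.

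*Conclusion.* Condition on the initial states, the exploratory actions and the identities of the known policies, all of which are independent of $x$. Each trajectory is then determined by $k+1$ values of $f$, and each exact score by one bit. Hence
$$I(x;\text{data})\le(N+T)(k+1)\log q\le2^k/4.$$
Apply Lemma 5 to the signs $2x_i-1$. By (5), the risk is at least $\frac1{64}\cdot\frac12=\frac1{128}$. $\square$
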